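\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lem}[Thm]{Lemma}
\newtheorem{Cor}[Thm]{Corollary}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Rem}[Thm]{Remark}

\title{Stochastic Dominance of Barrier Strategies for\\ Unrestricted Dividends in the Brownian Risk Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
We study a company whose surplus is a Brownian motion with positive drift. Dividend payments are unrestricted and may be randomised. Instead of fixing a utility function, we compare strategies through the distributions they produce.

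We prove that every strategy is dominated by a barrier strategy, where the barrier depends on time and on the discounted dividends already paid. The barrier strategy yields stochastically at least as many discounted dividends at every horizon, finite or infinite, and its probability of ultimate ruin is no larger. Every strategy which follows no such barrier can be strictly improved in this sense. If the law of the initial surplus has no atoms, the barrier determines the strategy pathwise.

Hence, in this model, barrier strategies suffice for all criteria that are monotone in the above order. These include expected and rank-dependent utility, quantiles and dividend targets with deadlines, with or without a constraint on ultimate ruin.

\medskip\noindent
\textit{2020 Mathematics Subject Classification:} Primary 93E20; Secondary 91G05, 60E15, 60G40.
\end{abstract}

\section{Introduction}

The dividends which a company will pay before its ruin are random, and shareholders need not agree on how to value them. One looks at the mean, another at a low quantile, a third needs a certain amount by a certain date. The policyholders care about the probability of ruin. It is natural to ask which strategies all of them would agree to discard.

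Since de Finetti \cite{defin}, the problem has mostly been treated one criterion at a time. For the expected discounted dividends of a Brownian surplus a constant barrier is optimal, see Shreve, Lehoczky and Gaver \cite{slg} and Asmussen and Taksar \cite{astak}. Gerber and Shiu \cite{gs} studied the distribution of the discounted dividends under such a barrier. For a finite horizon, De Angelis and Ekstr\"om \cite{dae} obtained a time-dependent barrier. A constraint on the ruin probability was considered by Hipp \cite{hipp} in a discrete model.

Grandits et al.\ \cite{ghsz} applied an exponential utility to the total discounted dividends. They showed that a time-dependent barrier is optimal if a certain integral equation can be solved. B\"auerle and Ja\'skiewicz \cite{bj} treated exponential and power utilities in discrete time. Eisenberg and Kr\"uhner \cite{ek} considered exponential utility with bounded dividend rates. As the optimum was out of reach, they asked how good a \emph{given} strategy is, and bounded its distance to the value function.

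We take up their question without choosing a utility function. Call a strategy efficient if its dividend distribution cannot be improved at some date without a loss at another date or a higher probability of ultimate ruin. For positive drift and unrestricted, possibly randomised payments, we show that
\begin{quote}
\emph{every strategy is dominated by an efficient one, and every efficient strategy keeps the surplus below a barrier $b(t,y)$, paying only when it has to.}
\end{quote}
Here $y$ is the present value of the dividends paid so far. No concavity, smoothness or time consistency of preferences is involved. The rate-bounded strategies of \cite{ek} are among those being dominated, but the dominating strategy need not respect the bound.

We are not aware of an earlier result of this kind for dividends. The closest analogues are Dybvig's description of efficient portfolios \cite{dyb} and the barrier solutions of Skorokhod's embedding problem, see Root \cite{root} and Beiglb\"ock, Cox and Huesmann \cite{bch}. Our proof borrows three ideas. Multipliers of dominance constraints act as utility functions, as in Dentcheva and Ruszczy\'nski \cite{dr}. Independent diffusions are run until they meet, as in Karlin and McGregor \cite{km} and Hobson \cite{hob}. The distance to a value function is split into losses along the path, as in \cite{ek}. The main difficulty is that we have no bound on the multipliers, so the estimates must be uniform in them.

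Section \ref{s:model} contains the model and the main theorem. In Section \ref{s:inst} we analyse an auxiliary problem with finitely many payments. Section \ref{s:proof} proves the theorem, and Section \ref{s:ex} gives examples. Three technical proofs are deferred to the appendix.

\section{Motivation and Main Result}\label{s:model}

Fix $\mu,\sigma,\delta>0$ and a probability measure $\pi$ on $[0,\infty)$, for instance a point mass. The surplus before dividends is
\[
Z_t=Z_0+\mu t+\sigma W_t .
\]
A \emph{strategy} consists of a filtered probability space satisfying the usual conditions, an $\F_0$-measurable $Z_0$ with law $\pi$, an $(\F_t)$-Brownian motion $W$, and an adapted, right-continuous, non-decreasing process $L$ with $L_{0-}=0$. With $X:=Z-L$ and $\tau:=\inf\{t\ge0:X_t\le0\}$ we require
\begin{equation}\label{adm}
X_\tau=0\quad\text{and}\quad L_\infty=L_\tau\qquad\text{on }\{\tau<\infty\}.
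\end{equation}
The filtration may be larger than that of $Z$. In particular, choosing between two strategies by an initial coin toss gives a strategy.

The accumulated discounted dividends are $Y_t:=\int_{[0,t]}e^{-\delta s}\md L_s$. Integration by parts gives
\begin{equation}\label{parts}
L_t=e^{\delta t}Y_t-\delta\int_0^te^{\delta s}Y_s\md s,\qquad
X_t=M_t-e^{\delta t}Y_t,\qquad M_t:=Z_t+\delta\int_0^te^{\delta s}Y_s\md s .
\end{equation}
Note that $M$ is continuous.

\begin{Def}
A strategy $L'$ \emph{dominates} $L$ if
\[
\PP[Y'_t\ge y]\ge\PP[Y_t\ge y]\quad\text{for all }t,y\ge0,
\qquad\text{and}\qquad \PP[\tau'<\infty]\le\PP[\tau<\infty].
\]
The first inequality then also holds for $t=\infty$. We call $L$ \emph{efficient} if, for every $L'$ dominating $L$ and every $t$, the variables $Y'_t$ and $Y_t$ have the same law.
\end{Def}

For $0\le y<Y_\infty$ put
\[
\tau_y:=\inf\{t\ge0:Y_t>y\},\qquad \widehat X_y:=M_{\tau_y}-e^{\delta\tau_y}y .
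\]
Thus $\widehat X_y$ is the surplus at the moment when $Y$ passes the level $y$. It equals $X_{\tau_y}$ unless this happens during a lump sum payment.

\begin{Def}
Let $b:[0,\infty)^2\to[0,\infty]$ be Borel. A strategy \emph{follows the barrier} $b$ if almost surely
\begin{align}
X_t&\le b(t,Y_t)&&\text{for all }0\le t<\tau,\tag{B1}\label{B1}\\
\widehat X_y&\ge b(\tau_y,y)&&\text{for all }0\le y<Y_\infty.\tag{B2}\label{B2}
\end{align}
We then call it a \emph{barrier strategy}.
\end{Def}

In words, no surplus is kept above the barrier and nothing is paid below it. For constant $b$ this is the usual reflection, with an initial lump sum $(Z_0-b)^+$.

\begin{Thm}\label{main}
Let $\mu,\sigma,\delta>0$ and let $\pi$ be arbitrary.
\begin{enumerate}
\item[(a)] Every strategy is dominated by an efficient strategy.
\item[(b)] Every efficient strategy follows a barrier $b$. It can be chosen such that, for all $a,R>0$,
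\begin{equation}\label{modulus}
b(t,y)\ge\min\{b(s,y)-a,\,R\}\qquad\text{for }0\le s\le t\le s+h(a,R),\ y\ge0,
\end{equation}
where $h(a,R)>0$ depends only on $a,R,\mu,\sigma,\delta$.
\item[(c)] If $\pi$ has no atoms, then an efficient strategy is almost surely a function of $Z$, and every strategy dominating it is the same function of $Z$.
\end{enumerate}
\end{Thm}

\begin{Rem}
If $Z_0=x>0$ is deterministic, randomisation cannot be dispensed with in (a). Toss a fair coin, and either pay $x$ at once or never pay. Any dominating strategy has $\PP[Y_0=x]\ge1/2$ and survives with positive probability. So its initial payment is random.
\end{Rem}

Before turning to the proof, we show to what extent \eqref{B1} and \eqref{B2} determine the payments.

\begin{Prop}\label{unique}
Let $b:[0,\infty)^2\to[0,\infty]$ be Borel.
\begin{enumerate}
\item[(i)] If $\pi$ has no atoms, all strategies following $b$ are almost surely given by one and the same function of $Z$.
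\item[(ii)] Let $\pi$ be arbitrary, let $L$ follow $b$, and let $s\ge0$. On $\{s<\tau,\ X_s<b(s,Y_s)\}$ the path $(Y_t)_{t\ge s}$ is almost surely a function of $(X_s,Y_s)$ and $(W_t-W_s)_{t\ge s}$.
\end{enumerate}
\end{Prop}

\begin{proof}
Call a path $Y$ a solution for a continuous path $Z$ if \eqref{adm}, \eqref{B1} and \eqref{B2} hold. Let $Y,Y'$ be solutions for $Z,Z'$, where $Z_t<Z'_t$ for all $t$. We claim that
\begin{equation}\label{compare}
Y_t\le Y'_t\qquad\text{for all }t<\tau'.
\end{equation}
Otherwise $t_0:=\inf\{t:Y_t>Y'_t\}<\tau'$. For $y:=Y'_{t_0}$ we have $\tau_y=t_0$, and $M_{t_0}<M'_{t_0}$ by \eqref{parts}. Hence $\widehat X_y<X'_{t_0}\le b(t_0,y)$, contradicting \eqref{B2}.

Now fix the path $W$ and suppose that the initial value $z$ admits two different solutions. At the time when they separate, the one which has paid less (or both, in case of a tie) is not ruined. By right-continuity we can label them $Y,\bar Y$ and find rationals $t,y$ such that $Y_t<y<\bar Y_t$ and $Y$ is not ruined by time $t$. By \eqref{compare}, two initial values $z<z'$ cannot share the pair $(t,y)$. So at most countably many $z$ admit two solutions.

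Given two strategies following $b$, consider the conditional laws of their dividend paths given $Z$. Almost surely both are carried by solutions. Since $Z_0$ is atomless and independent of $W$, Fubini's theorem shows that they are almost surely the same point mass. This proves (i).

For (ii), restart at time $s$ and write $W_{s+u}-W_s=\beta_u+\lambda(u\wedge1)$ with $\lambda:=W_{s+1}-W_s$. Then $\lambda$ is Gaussian and independent of $\beta$ and $\F_s$. A larger $\lambda$ gives a strictly larger path on $(s,\infty)$. The case $t_0=s$ in the proof of \eqref{compare} is excluded by $X_s<b(s,Y_s)$ and \eqref{B2}. So the same argument applies with $\lambda$ in place of $Z_0$.
\end{proof}

We also need the following compactness property, proved in the appendix.

\begin{Lem}\label{compact}
Let $L^n$ be strategies for the initial laws $\pi$ shifted by $a_n$, where $0\le a_n\to0$. There are a subsequence and a strategy $L$ for $\pi$ such that, for suitable copies on one probability space, almost surely $\mathrm dY^n\to\mathrm dY$ weakly as finite measures on $[0,\infty)$. Along this subsequence,
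\[
\PP[\tau<\infty]\le\liminf_n\PP[\tau^n<\infty],\qquad
\PP[Y_t\ge y]\ge\limsup_n\PP[Y^n_{t_n}\ge y_n]
\]
whenever $t_n\to t<\infty$ and $y_n\to y$.
\end{Lem}

\section{Payout by Instalments}\label{s:inst}

Put
\[
\nu:=\frac{2\mu}{\sigma^2},\qquad w(x):=e^{-\nu x},\qquad \A:=\frac{\sigma^2}2\partial_x^2+\mu\partial_x .
\]
Then $\A w=0$, and $w(x)$ is the ruin probability of a company with surplus $x$ which never pays.

Fix $\eps>0$, $K\in\mathbb N$ and $T<\infty$. An \emph{instalment strategy} pays at most $K$ instalments, numbered $0,\dots,K-1$, at stopping times in $[0,T]$. Several may be paid at the same time. Each has present value $\eps$, so at time $t$ it costs
\[
d(t):=\eps e^{\delta t}
\]
and requires a surplus of at least $d(t)$. Paying instalment $k$ at time $t$ earns a reward $r_k(t)$, where $r_k$ is continuous and non-increasing with $r_k(T)=0$. At time $T$ the company also earns $\kappa(1-w(X_{T\wedge\tau}))$, where $\kappa\ge0$. The expectation of this last term is $\kappa\,\PP[\tau=\infty]$.

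Let $V_k(t,x)$ be the maximal expected future reward at time $t$ with surplus $x$, if $k$ instalments have been paid. In particular $V_K(t,x)=V_k(T,x)=\kappa(1-w(x))$. For $k\le j$ and $x\ge(j-k)d(t)$ define
\[
r_{kj}:=\sum_{l=k}^{j-1}r_l,\qquad
F_{kj}(t,x):=V_k(t,x)-V_j\big(t,x-(j-k)d(t)\big)-r_{kj}(t)\ \ge0 .
\]
This is the loss caused by paying $j-k$ instalments immediately. With $F_k:=F_{k,k+1}$ we have
\begin{equation}\label{tele}
F_{kj}(t,x)=\sum_{l=k}^{j-1}F_l\big(t,x-(l-k)d(t)\big).
\end{equation}
The paying sets are $P_k:=\{(t,x):x\ge d(t),\,F_k(t,x)=0\}$ for $k<K$, and $P_K:=\emptyset$. The following standard facts are verified in the appendix.

\begin{Lem}\label{basic}
\begin{enumerate}
\item[(i)] $V_k$ is bounded, continuous, non-increasing in $t$ and non-decreasing in $x$, and $V_k(t,0)=0$. For $k\le j$ we have $V_k\le r_{kj}+V_j$.
\item[(ii)] If $Z$ is absorbed at $0$, then $V_k(t,Z_t)$ is a supermartingale. It is a martingale until $(t,Z_t)$ enters $P_k$.
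\item[(iii)] On $\big((0,T)\times(0,\infty)\big)\setminus P_k$ the function $V_k$ is smooth, and $\partial_x(e^{\nu x}\partial_xV_k)\ge0$.
\end{enumerate}
\end{Lem}

\subsection{Can it be optimal to pay when poor and to wait when rich?}

The next proposition shows that it cannot, however the rewards depend on $k$. Its proof compares the company with one that has settled instalments $k,\dots,j-1$ in advance, at a price $p$ and for a reward $r$.

\begin{Prop}\label{mono}
For $k\le j$ and $t\le T$, the function $x\mapsto e^{\nu x}F_{kj}(t,x)$ is non-increasing on $[(j-k)d(t),\infty)$. In particular, so is $F_{kj}(t,\cdot)$.
\end{Prop}

\begin{proof}
Let
\begin{equation}\label{family}
0\le p\le(j-k)d(t),\qquad r\ge r_{kj}(t),\qquad c\ge0 .
\end{equation}
These conditions remain true at all later times. For $u\in[t,T]$ and $x\ge p$ put
\[
\phi(u,x):=V_k(u,x)-V_j(u,x-p)-r-c\,w(x).
\]
We claim that
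\begin{equation}\label{cross}
\text{there are no }p\le x_1<x_2\text{ with }\phi(t,x_1)<0<\phi(t,x_2).
\end{equation}
The proposition follows by taking $p=(j-k)d(t)$ and $r=r_{kj}(t)$, and letting $c$ vary.

We prove \eqref{cross}, for all $t$ and all parameters \eqref{family}, by downward induction on $k+j$. If $k=j$, then $p=0$ and $\phi\le0$. Let $k<j$. Start two independent copies $Z^1,Z^2$ of $Z$ at time $t$ from $x_1<x_2$, and absorb them at $p$. Define
\begin{align*}
\theta_1&:=T\wedge\inf\{u\ge t:(u,Z^1_u-p)\in P_j\},\\
\theta_2&:=T\wedge\inf\{u\ge t:(u,Z^2_u)\in P_k\text{ or }Z^2_u=p\}.
\end{align*}
By Lemma \ref{basic}(ii), $\phi(u,Z^2_u)$ stopped at $\theta_2$ is a submartingale. The process $\phi(u,Z^1_u)$ stopped at $\theta_1$ is a supermartingale. Before absorption this again follows from Lemma \ref{basic}(ii). After absorption it holds because $\phi(u,p)=V_k(u,p)-r-cw(p)$ is non-increasing in $u$.

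A product of independent, bounded, non-negative submartingales is a submartingale in their joint filtration. Let $\theta$ be the minimum of $\theta_1$, $\theta_2$ and the meeting time of $Z^1$ and $Z^2$, and write $z_i:=Z^i_\theta$. Then
\[
\phi(t,x_1)^-\,\phi(t,x_2)^+\le\E\big[\phi(\theta,z_1)^-\,\phi(\theta,z_2)^+\big].
\]
So it suffices to exclude $\phi(\theta,z_1)<0<\phi(\theta,z_2)$. If this held, we would have $p\le z_1<z_2$, and one of three cases would occur. We write $d=d(\theta)$ and omit the time argument.

\emph{Case 1: $\theta=T$.} Then $\phi=c'w-r$ with $c'\in\mathbb R$ and $r\ge0$. This function is decreasing if $c'>0$ and non-positive otherwise, a contradiction.

\emph{Case 2: $(\theta,z_2)\in P_k$.} If $d\ge p$, then Lemma \ref{basic}(i) gives
\[
V_k(z_2)=r_k+V_{k+1}(z_2-d)\le r_{kj}+V_j(z_2-d)\le r+V_j(z_2-p),
\]
so $\phi(z_2)\le0$. If $d<p$, put
\[
\tilde\phi(x):=V_{k+1}(x-d)-V_j(x-p)-(r-r_k)-cw(x).
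\]
Then $\tilde\phi\le\phi$, with equality at $z_2$. In the variable $x-d$, it is the function belonging to the pair $(k+1,j)$ and the parameters $(p-d,\,r-r_k,\,cw(d))$. These satisfy \eqref{family}, so $\tilde\phi(z_1)<0<\tilde\phi(z_2)$ contradicts the induction hypothesis.

\emph{Case 3: $(\theta,z_1-p)\in P_j$.} Then $z_1\ge p+d$. Put
\[
\tilde\phi(x):=V_k(x)-V_{j+1}(x-p-d)-(r+r_j)-cw(x).
\]
Now $\tilde\phi\ge\phi$, with equality at $z_1$. This contradicts the induction hypothesis for $(k,j+1)$ and $(p+d,\,r+r_j,\,c)$.
\end{proof}

\subsection{The losses from paying early and from paying late}

We need two estimates which do not depend on the size of the rewards. The first says that a payment which causes little loss would also have caused little loss slightly earlier, from a slightly higher surplus. It is proved in the appendix.

\begin{Lem}\label{early}
For $a,R>0$ there is $h(a,R)\in(0,1]$, depending only on $a,R,\mu,\sigma,\delta$, such that
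\[
F_k(s,z+a)\le F_k(t,z)
\]
whenever $k<K$, $0\le s\le t\le T\wedge(s+h(a,R))$ and $d(s+1)\le z\le R$.
\end{Lem}

The second says that if a payment causes little loss, then delaying it at a higher surplus causes a definite loss.

\begin{Lem}\label{late}
Let $k<j$, $c>0$ and $[s,s+h]\subset[0,T]$. Suppose that $u\mapsto r_l(u)+c\eps u$ is non-increasing on $[s,s+h]$ for $k\le l<j$. Let $x\ge(j-k)d(s)$, $a>0$ and $x'\ge x+a$. Consider any instalment strategy started at time $s$ with surplus $x'$ and $k$ instalments paid. Let $N$ be the number of instalments among $k,\dots,j-1$ which it pays by time $s+h$. Then its expected reward falls short of $V_k(s,x')$ by at least
\[
c\eps h\Big((1-w(a))(j-k)-\E[N]\Big)-F_{kj}(s,x).
\]
\end{Lem}

\begin{proof}
On $[s,T]$ replace $r_l(u)$ by $r_l(u)-c\eps(s+h-u)^+$ for $k\le l<j$. The new rewards are again continuous and non-increasing, and vanish at $T$. Mark the quantities of the new problem by a star, and put $\Delta:=c\eps h(j-k)$. Then
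\[
V^*_j=V_j,\qquad V^*_k\le V_k,\qquad r^*_{kj}(s)=r_{kj}(s)-\Delta,
\]
so that $F^*_{kj}(s,x)\le F_{kj}(s,x)+\Delta$. Using $F_{kj}(s,x')\ge0$, and Proposition \ref{mono} for the new problem, we get
\[
V^*_k(s,x')-V_k(s,x')\le F^*_{kj}(s,x')-\Delta
\le w(a)F^*_{kj}(s,x)-\Delta\le F_{kj}(s,x)-(1-w(a))\Delta .
\]
Finally, the original expected reward of the given strategy is at most $V_k^*(s,x')+c\eps h\,\E[N]$.
\end{proof}

\section{Dominance of Barrier Strategies}\label{s:proof}

In this section we prove Theorem \ref{main}. We use the auxiliary criterion
\[
J(L):=\E\int_0^\infty e^{-t}\big(1-e^{-Y_t}\big)\md t ,
\]
which is continuous under the convergence of Lemma \ref{compact}.

\begin{proof}[Proof of Theorem \ref{main}(a)]
By Lemma \ref{compact}, $J$ attains its maximum over the strategies dominating a given one, say at $L$. If $L'$ dominates $L$, then $J(L')=J(L)$. Hence $\E[e^{-Y'_t}]=\E[e^{-Y_t}]$ for almost all $t$, and by right-continuity for all $t$. Since $Y_t$ and $Y'_t$ are stochastically ordered, they have the same law.
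\end{proof}

\subsection{An efficient strategy is almost optimal for suitable rewards}

From now on $L$ is efficient. For $n\in\mathbb N$ consider the instalment problem with
\[
T=n,\qquad \eps=\eps_n:=e^{-\delta n}/n,\qquad K=\lceil n/\eps_n\rceil
\]
and initial surplus $Z_0+2/n$. Let $L^n$ pay instalment $l<K$ at
\[
\theta^n_l:=\inf\{t:Y_t\ge(l+1)\eps\},
\]
provided that $\theta^n_l\le n$. Its discounted dividends are $Y^n_t=\eps(\lfloor Y_{t\wedge n}/\eps\rfloor\wedge K)$.

On $[0,n]$ we have $0\le Y\wedge K\eps-Y^n\le\eps$. Applying \eqref{parts} to $Y\wedge K\eps$ and to $Y^n$ gives $L^n\le L+\eps e^{\delta n}=L+1/n$. Therefore
\begin{equation}\label{approx}
X^n\ge X+1/n,\qquad M^n\le M+2/n .
\end{equation}
As $L^n$ pays nothing after $\tau$, it is an instalment strategy, and $\tau^n\ge\tau$. Define
\[
\bar r^n_l(t):=\big(e^{-l\eps}-e^{-(l+1)\eps}\big)\big(e^{-t}-e^{-n}\big).
\]
With these rewards and $\kappa=0$, an instalment strategy $L'$ earns
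\[
J_n(L'):=\E\int_0^ne^{-t}\big(1-e^{-Y'_t}\big)\md t .
\]

\begin{Prop}\label{mult}
There are rewards $r^n_l$ and $\kappa^n$ as in Section \ref{s:inst}, with $r^n_l-\bar r^n_l$ non-increasing, such that
\[
\varrho_n:=\E\big[V^n_0(0,Z_0+2/n)\big]-(\text{expected reward of }L^n)\ \longrightarrow\ 0 .
\]
\end{Prop}

\begin{proof}
For $0\le i<n^2$ let $f_i$ equal $1$ on $[0,i/n]$, equal $0$ on $[(i+1)/n,\infty]$, and be linear in between. For an instalment strategy $L'$ let $\theta'_l$ be the time of instalment $l$, or $\infty$ if it is not paid. Let $G(L')$ be the finite vector consisting of all $\E[f_i(\theta'_l)]$ and of $\PP[\tau'=\infty]$. Put
\[
v_n:=\sup\big\{J_n(L'):\ G(L')\ge G(L^n)-\tfrac1n\mathbf 1\big\},
\]
where the inequality is componentwise and $\mathbf 1=(1,\dots,1)$.

Every $L'$ which is feasible here has $\PP[\tau'<\infty]\le\PP[\tau<\infty]+1/n$. For fixed $t\ge0$, $y>0$ and large $n$, the constraint with $i=\lceil nt\rceil$ and $l+1=\lfloor y/\eps_n\rfloor$ gives
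\[
\PP[Y'_{t+2/n}\ge y-\eps_n]\ge\PP[Y_t\ge y]-1/n .
\]
So every limit of feasible strategies in the sense of Lemma \ref{compact} dominates $L$. By efficiency it has the same value of $J$ as $L$. Hence $\limsup v_n\le J(L)$. Since $v_n\ge J_n(L^n)\to J(L)$, we obtain $v_n-J_n(L^n)\to0$.

The set of attainable vectors $(J_n,G)$ is convex, because strategies can be mixed. Moreover, $L^n$ satisfies all constraints strictly. The Lagrange multiplier theorem \cite[Section 8.3]{lue} therefore gives a vector $\lambda\ge0$ with
\[
J_n(L')+\lambda\cdot\big(G(L')-G(L^n)+\tfrac1n\mathbf 1\big)\le v_n
\]
for all instalment strategies $L'$. The functional $J_n+\lambda\cdot G$ is the expected reward for $r^n_l:=\bar r^n_l+\sum_i\lambda_{li}f_i$, with $\kappa^n$ the multiplier of the survival probability. Taking the supremum over $L'$ yields $0\le\varrho_n\le v_n-J_n(L^n)$.
\end{proof}

We pass to a subsequence with $\sum\varrho_n<\infty$. All limits below are taken along it.

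Let $x^n_l$ be the surplus of $L^n$ just before instalment $l$ is paid. For $t\le n$ define
\[
S^n_t:=V^n_{Y^n_t/\eps}\big(t,X^n_{t\wedge\tau^n}\big)+\sum_{l<K:\ \theta^n_l\le t}r^n_l(\theta^n_l).
\]
This process starts from $S^n_{0-}=V^n_0(0,Z_0+2/n)$ and ends at the realised reward of $L^n$. Between payments it is a supermartingale by Lemma \ref{basic}(ii). Instalment $l$ lowers it by $F^n_l(\theta^n_l,x^n_l)\ge0$. Hence the non-negative variables in the next two displays have expectation at most $\varrho_n$. Consequently, almost surely,
\begin{equation}\label{pathloss}
\sum_{l<K:\ \theta^n_l\le n}F^n_l(\theta^n_l,x^n_l)\longrightarrow0,
\end{equation}
and, for each bounded stopping time $\theta$, almost surely,
\begin{equation}\label{condloss}
S^n_\theta-\E[S^n_n\mid\F_\theta]\longrightarrow0 .
\end{equation}

\subsection{Construction of the barrier}

For $t,y\ge0$ and $x,\rho>0$ put
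\begin{equation}\label{kj}
\Psi_n(t,x,y,\rho):=\sum_{l=k}^{j-1}F^n_l(t,x),\qquad\text{where }\
k:=\lfloor y/\eps_n\rfloor,\quad j:=k+\lceil\rho/\eps_n\rceil .
\end{equation}
For fixed arguments this is defined for all large $n$. The barrier is the lowest surplus from which some positive amount can be paid with vanishing loss:
\[
b(t,y):=\inf\big\{x>0:\ \Psi_n(t,x,y,\rho)\to0\text{ for some }\rho>0\big\},\qquad\inf\emptyset:=\infty .
\]
By Proposition \ref{mono}, $\Psi_n$ is non-increasing in $x$. It is also non-decreasing in $\rho$. So $x$ and $\rho$ can be restricted to the rationals, and $b$ is Borel.

\begin{proof}[Proof of Theorem \ref{main}(b)]
If $b(t,y)<z\le R$ and $s\le t\le s+h(a,R)$, then Lemma \ref{early} gives $b(s,y)\le z+a$. This proves \eqref{modulus}.

\emph{Proof of \eqref{B2}.} Fix a path on which \eqref{pathloss} holds. Let $y<Y_\infty$ and $a>0$, and put $s:=\tau_y$ and $z:=\widehat X_y+a$. The map $y\mapsto\tau_y$ is right-continuous and $M$ is continuous. So we can choose $\rho>0$ such that
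\[
\tau_{y+2\rho}\le s+h(a,z),\qquad M_u-e^{\delta u}y\le\widehat X_y+a/2\quad\text{for }u\in[s,\tau_{y+2\rho}].
\]
Let $k,j$ be as in \eqref{kj}, let $n$ be large and let $k\le l<j$. Then $y<(l+1)\eps\le y+2\rho$, hence $s\le\theta^n_l\le\tau_{y+2\rho}\le n$. By \eqref{approx},
\[
x^n_l\le M_{\theta^n_l}+2/n-e^{\delta\theta^n_l}(y-\eps)\le z .
\]
Lemma \ref{early} and Proposition \ref{mono} now give
\[
F^n_l(s,z+a)\le F^n_l(\theta^n_l,z)\le F^n_l(\theta^n_l,x^n_l).
\]
Summing over $l$ and using \eqref{pathloss}, we find $\Psi_n(s,z+a,y,\rho)\to0$. Thus $b(\tau_y,y)\le\widehat X_y+2a$. Since $a$ and $y$ were arbitrary, \eqref{B2} holds on this path.

\emph{Proof of \eqref{B1}.} The set $\{(t,\omega):t<\tau,\ X_t>b(t,Y_t)\}$ is optional. Suppose that its projection on $\Omega$ has positive probability. By the optional section theorem \cite[IV.84]{dm}, it contains the graph of a stopping time $\theta$ which is finite with positive probability. Hence there are constants $x,a,\rho,R>0$ and an event $E\in\F_\theta$ of positive probability on which
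\[
\theta<\tau,\qquad\theta\le R,\qquad Y_\theta\le R,\qquad X_\theta\ge x+2a,\qquad\Psi_n(\theta,x,Y_\theta,\rho)\to0 .
\]
We may replace $\theta$ by $\theta\wedge R$, and decrease $\rho$ so that $\rho\le1$ and $2\rho e^{\delta R}\le a$.

We work on $E$, with $n$ large and $k,j$ as in \eqref{kj} for $y=Y_\theta$. At time $\theta$ the strategy $L^n$ has paid $k$ instalments and has surplus at least $x+2a$. Since $(j-k)d(\theta)\le a$, equation \eqref{tele} and Proposition \ref{mono} give
\[
F^n_{kj}(\theta,x+a)\le\Psi_n(\theta,x,Y_\theta,\rho)\to0 .
\]
Let $0<h\le1$ and $c:=e^{-2R-3}$. For $l<j$ and $u\le R+1$ we have
\[
(\bar r^n_l)'(u)\le-\eps e^{-(l+1)\eps-u}\le-c\eps .
\]
So Lemma \ref{late} applies, conditionally on $\F_\theta$, to the continuation of $L^n$ after $\theta$, with $x+a$ in place of $x$. In the notation of that lemma, $\eps(j-k)\ge\rho$ and $\eps N\le\big((Y_{\theta+h}-Y_\theta)\wedge\rho\big)+\eps$. Therefore
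\[
S^n_\theta-\E[S^n_n\mid\F_\theta]\ \ge\
ch\Big((1-w(a))\rho-\E\big[(Y_{\theta+h}-Y_\theta)\wedge\rho\mid\F_\theta\big]-\eps_n\Big)-F^n_{kj}(\theta,x+a).
\]
Letting $n\to\infty$ and using \eqref{condloss}, we obtain
\[
\E\big[\mathbf 1_E\,\big((Y_{\theta+h}-Y_\theta)\wedge\rho\big)\big]\ge(1-w(a))\,\rho\,\PP[E].
\]
The right-hand side is positive because $\mu>0$. The left-hand side tends to $0$ as $h\downarrow0$, because $Y$ is right-continuous. This contradiction proves \eqref{B1}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(c)]
Let $L'$ dominate the efficient strategy $L$, and choose between $L$ and $L'$ by a fair coin. The resulting strategy dominates $L$ and is therefore efficient too. By (b) it follows a barrier, so $L$ and $L'$ follow the same barrier. Proposition \ref{unique}(i) completes the proof.
\end{proof}

\section{Examples}\label{s:ex}

By Theorem \ref{main}, nothing is lost by restricting to barrier strategies whenever the objective and the constraints respect dominance. This requires no regularity at all. It covers, for instance, any family of requirements $\PP[Y_{t_i}\ge y_i]\ge p_i$ together with a bound on the probability of ultimate ruin.

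\subsection{Existence of optimal barrier strategies}

\begin{Cor}
In the model of Section \ref{s:model}, let $\Phi$ be a function on the attainable laws of $Y_\infty$. Suppose that $\Phi$ is non-decreasing in the stochastic order and upper semicontinuous under weak convergence. Let $\E[w(Z_0)]\le\alpha\le1$. Then the problem
\[
\text{maximise }\ \Phi(\text{law of }Y_\infty)\qquad\text{subject to }\ \PP[\tau<\infty]\le\alpha
\]
is solved by a barrier strategy.
\end{Cor}

\begin{proof}
Never paying is feasible. Lemma \ref{compact}, applied to a maximising sequence, gives a maximiser. By Theorem \ref{main} it is dominated by a barrier strategy.
\end{proof}

The assumptions hold for the following criteria.
\begin{itemize}
\item Expected utility $\E[U(Y_\infty)]$ with $U$ bounded, non-decreasing and right-continuous. This includes the exponential utility of \cite{ghsz} and the probability of reaching a target.
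\item The quantiles $\sup\{y:\PP[Y_\infty\ge y]\ge p\}$ for $0<p<1$.
\item Rank-dependent utility $\int_0^\infty g(\PP[Y_\infty\ge y])\md U(y)$, with $U$ as above and $g$ continuous and non-decreasing.
\end{itemize}

\subsection{The mean-variance criterion}

The criterion $\E[Y_\infty]-\gamma\operatorname{Var}[Y_\infty]$ with $\gamma>0$, evaluated at time $0$, is not monotone. Barrier strategies nevertheless suffice.

Given $L$ with $\E[Y_\infty^2]<\infty$, put $m:=\E[Y_\infty]$ and $u(y):=y-\gamma(y-m)^2$. This function increases up to its maximum at $y^*:=m+1/(2\gamma)$. Take a barrier strategy dominating $L$, and stop its payments when the discounted dividends reach $y^*$. The resulting strategy $L'$ follows the same barrier, redefined as $\infty$ for $y\ge y^*$. It satisfies
\[
\E[Y'_\infty]-\gamma\operatorname{Var}[Y'_\infty]\ge\E[u(Y'_\infty)]\ge\E[u(Y_\infty\wedge y^*)]\ge\E[u(Y_\infty)]=\E[Y_\infty]-\gamma\operatorname{Var}[Y_\infty].
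\]

\subsection{Detecting suboptimality without a utility function}

The strategies examined in \cite{ek} pay at a rate $\xi>0$ whenever the surplus exceeds a level $q\ge0$. Let $Z_0=x>q$ and $y:=\xi(1-e^{-\delta})/\delta$. With positive probability the surplus stays above $q$ during $[0,2]$. On this event $Y_1=y$ and $\tau_y=1$, and $X_1$ is essentially unbounded. So \eqref{B1} would force $b(1,y)=\infty$, whereas \eqref{B2} would force $b(1,y)<\infty$.

By Theorem \ref{main}, these strategies are not efficient. Some unrestricted barrier strategy has a strictly better dividend distribution at one date, no worse a distribution at any other date, and no higher probability of ultimate ruin. Whether Theorem \ref{main} has an analogue within the class of strategies with a fixed bound on the rate is not settled here.

\appendix
\section{Appendix}

\begin{proof}[Proof of Lemma \ref{compact}]
By \eqref{adm}, $L^n_s\le\sup_{u\le s}Z^n_u$. Hence
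\[
Y^n_\infty-Y^n_{t-}\le\delta\int_t^\infty e^{-\delta s}\sup_{u\le s}Z^n_u\md s,\qquad t\ge0 .
\]
So the laws of $(Z^n,\mathrm dY^n)$ are tight, with locally uniform convergence in the first component and weak convergence in the second. By Skorokhod's representation theorem, we may assume that a subsequence converges almost surely to some $(Z,\mathrm dY)$. Then $\limsup Y^n_{t_n}\le Y_t$, which gives the second inequality of the lemma.

The increments of $Z^n$ after $t$ are independent of $(Z^n_u,\int_0^uY^n_s\md s)_{u\le t}$, and this property passes to the limit. So $Z$ is a Brownian motion with drift and initial law $\pi$ in the usual augmentation of the filtration generated by $(Z,\int_0^\cdot Y_s\md s)$. The process $Y$ is adapted to this filtration. Define $L,M,X$ by \eqref{parts}, and let $\tau$ be the ruin time. Note that $M^n\to M$ locally uniformly.

Suppose that $\tau<\infty$. By the strong Markov property, $Z$ falls below $Z_\tau$ immediately after $\tau$. So there are continuity points $s\downarrow\tau$ of $Y$ with $X_s<0$. At such a point $X^n_s\to X_s$, and thus $\limsup\tau^n\le\tau$. Fatou's lemma gives the first inequality of the lemma.

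Finally, let $t\le\tau$ be a limit point of $\tau^n$. Along the corresponding subsequence,
\[
Y^n_\infty=Y^n_{\tau^n}=e^{-\delta\tau^n}M^n_{\tau^n}\to e^{-\delta t}M_t .
\]
It follows that $Y$ equals $e^{-\delta t}M_t$ on $[t,\infty)$. Hence $X_t=0$ and $t=\tau$, which proves \eqref{adm}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{basic}]
Boundedness and $V_k(t,0)=0$ are clear. A company with more surplus can copy a given strategy. So can a company which starts earlier and shifts the strategy in time: its instalments are cheaper and its rewards are higher. A company which has already paid $j$ instalments can omit the payments $k,\dots,j-1$ and copy the others. This proves (i), except for continuity.

We obtain continuity and (ii) by downward induction on $k$, the case $k=K$ being clear. For $x\ge d(t)$ put
\[
g(t,x):=\max\big\{\kappa(1-w(x)),\ r_k(t)+V_{k+1}(t,x-d(t))\big\}.
\]
Put $g(t,0):=0$ and $g(T,x):=\kappa(1-w(x))$. In the region $\{t<T,\ 0<x<d(t)\}$, define $g$ as the expectation of these boundary values at the exit of $(t,Z_t)$ from the region. The boundary is regular, so $g$ is bounded and continuous.

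Now $V_k$ is the value of the optimal stopping problem with payoff $g$ and horizon $T$ for $Z$ absorbed at $0$. The absorbed process depends continuously in probability on its starting point, uniformly on $[0,T]$. Hence $V_k$ is continuous. By the general theory \cite[Section 2]{ps}, $V_k(t,Z_t)$ is a supermartingale and an optimal stopping time exists. This yields an optimal rule for paying instalment $k$. Under that rule $V_k(t,Z_t)$ is a martingale until the payment, which can only take place in $P_k$. This proves (ii).

By (ii), $V_k$ is a smooth solution of $\partial_tV_k+\A V_k=0$ on the open set in (iii), see \cite[Section 7.1]{ps}. There,
\[
\frac{\sigma^2}2\,e^{-\nu x}\,\partial_x\big(e^{\nu x}\partial_xV_k\big)=\A V_k=-\partial_tV_k\ge0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{early}]
\emph{A test function.} Put $c:=\delta e^{-\delta}e^{-\nu(R+a+1)}$. Choose $\alpha>0$ so large that $\lambda:=2e^{-\alpha a}$ satisfies $\lambda\le1/4$ and $8\sigma^2\alpha^2\lambda\le c/2$. Set
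\[
h(a,R):=\min\Big\{1,\ \frac{2\log2}{\sigma^2\alpha^2}\Big\}.
\]
Let $g\in C^2$ vanish on $[0,\lambda]$, with $g''$ supported in $[\lambda,2\lambda]$, $0\le g''\le4/\lambda$ and $\int g''=2$. Then $g(1)\ge2(1-2\lambda)\ge1$. On $[s,t]\times[z,\infty)$ define
\[
\psi(u,x):=g\Big(\exp\big(-\alpha(x-z)+\tfrac12\sigma^2\alpha^2(t-u)\big)\Big)\ge0 .
\]
A direct computation gives
\[
\psi(u,z)\ge1,\qquad\psi(u,x)=0\ \text{ for }x\ge z+a,\qquad(\partial_u+\A)\psi\le8\sigma^2\alpha^2\lambda\le c/2 .
\]

\emph{A maximum point.} Write $F=F_k$, $\ell:=d(s+1)$ and $v(u):=V_k(u,\ell)$. The function $v$ is continuous and non-increasing. By Proposition \ref{mono},
\[
F(u,x)\le F(u,d(u))\le v(u)\qquad\text{on }[s,t]\times[z,\infty).
\]
Suppose that $F(s,z+a)>F(t,z)$. Since $F$ is non-increasing in $x$, the function $F-v\psi$ attains its maximum over $[s,t]\times[z,\infty)$ at a point $(u_0,x_0)$ with $x_0\le z+a$. The maximum exceeds $F(t,z)\ge0$. It follows that
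\[
x_0>z,\qquad u_0<t,\qquad v(u_0)\ge F(u_0,x_0)>0 .
\]
Start $Z$ at $(u_0,x_0)$. For small $\eta>0$, let $\theta$ be the exit time of $(u,Z_u)$ from $[u_0,u_0+\eta)\times(x_0-\eta,x_0+\eta)$. As $v$ is non-increasing, $(u_0,x_0)$ also maximises $F-v(u_0)\psi$ among the points with $u\ge u_0$. It\^o's formula for $\psi$ gives
\begin{equation}\label{upper}
\E[F(\theta,Z_\theta)]-F(u_0,x_0)\le\tfrac c2\,v(u_0)\,\E[\theta-u_0].
\end{equation}

\emph{A lower bound.} Let $(u,x)$ be close to $(u_0,x_0)$ with $u>u_0$. Then $F(u,x)>0$, so by Proposition \ref{mono} the segment $\{u\}\times(0,x]$ does not meet $P_k$. Since $\ell\le x\le R+a+1$, Lemma \ref{basic}(iii) and the mean value theorem on $[0,\ell]$ yield
\begin{equation}\label{slope}
\partial_xV_k(u,x)\ge e^{-\nu(R+a+1)}\,v(u)/\ell .
\end{equation}
Put $\Delta:=d(\theta)-d(u_0)$, so that $\Delta\ge\delta e^{-\delta}\ell\,(\theta-u_0)$. By Proposition \ref{mono},
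\begin{align*}
F(\theta,Z_\theta)\ge F(\theta,Z_\theta+\Delta)
&=\Big[V_k(\theta,Z_\theta)-V_{k+1}\big(\theta,Z_\theta-d(u_0)\big)-r_k(\theta)\Big]\\
&\quad+\Big[V_k(\theta,Z_\theta+\Delta)-V_k(\theta,Z_\theta)\Big].
\end{align*}
By Lemma \ref{basic}(ii), the first bracket has expectation at least $F(u_0,x_0)$. By \eqref{slope}, the second is at least $c\,v(\theta)(\theta-u_0)$. Thus
\[
\E[F(\theta,Z_\theta)]-F(u_0,x_0)\ge c\,v(u_0+\eta)\,\E[\theta-u_0].
\]
Since $v$ is continuous and $v(u_0)>0$, this contradicts \eqref{upper} for small $\eta$.
\end{proof}

\end{document}
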